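# Multi-Resolution Annealing Trees: Rate–Distortion Guarantees That Do Not Depend on Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical annealing grows a tree of codevectors greedily. Each node sees only some coefficients of the data, stops at a local solution, and is never revisited. We bound the total price of these restrictions independently of the depth, the branching and the cooling schedule. We work at the population level, with squared error, a finite-variance source, coefficients in a fixed orthonormal basis, and routing by sampling from the Gibbs association probabilities. Suppose that every node satisfies the centroid condition and passes the bifurcation test with tolerance $\varepsilon\le1/2$, and that every coefficient is cooled to a final inverse temperature $\beta$. Then the free energy of the tree exceeds the Shannon optimum by at most $(1.55+\varepsilon)d$ nats for every source in $\mathbb R^d$. If the differential entropy is finite, the excess is at most $\varepsilon d+o(1)$ as $\beta\to\infty$, uniformly over all such trees. If the source has finite Fisher information $J$ relative to a Gaussian that is diagonal in the basis, the excess is at most $J/(2\beta)+\varepsilon n$, and only the $n$ coefficients active in Gaussian reverse water-filling need to be read. The factor $1/2$ is sharp, and this bound extends to infinite-dimensional signals. For sources with finite fourth moments, we construct binary trees of depth polylogarithmic in $\beta$ that obey the same bounds with $2\varepsilon$ in place of $\varepsilon>0$.

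## I. Introduction

Growing a model in stages is a common way to learn under limits on time and memory. A coarse model is fitted and frozen, and its parts are then refined separately. Such a method is useful only if the early decisions do not spoil the final result.

Mavridis and Baras [1] proposed an architecture of this kind. It applies deterministic annealing [2] recursively on a tree and feeds finer resolutions of the data to deeper nodes. They argue that the tree lowers complexity at no cost in performance. Their analysis concerns consistency as the temperature of the leaves vanishes, and it invokes global optimality of the codebook [1, App. C]. They also note that the error at a given temperature is hard to express [1, Sec. II-E]. This leaves a basic question open. How much is lost by training greedily, on partial data, and only to local optimality?

Earlier work addresses parts of this question. Greedy tree-structured quantizers drive the distortion to zero [3], also with multi-resolution data [4], but these results do not compare the rate with the optimum. Miller and Rose [5] avoid greediness by optimizing the nodes jointly. A single annealing node fits a Gaussian mixture, whose likelihood can have bad local maxima [6]. Global guarantees are known when the data themselves come from a well-separated mixture [7] or a univariate mixture [8].

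In information theory, a tree can be exactly optimal at all levels only for successively refinable sources [9]. Lastras and Berger [10] showed that suitably designed layered codes lose at most half a bit per dimension under squared error. Layering also reduces encoding complexity [11], and a two-stage randomized code is optimal for Gaussian mixtures at low distortion [12]. These results construct particular good codes. They say nothing about the trees that local training produces.

We give a guarantee for *every* locally stable tree. We make one change to the architecture of [1]: a data point passes to a child drawn from the association probabilities, instead of the nearest child. Without randomization the loss cannot vanish, even on the line (Section VII-B). For squared error, finite variance, and $\varepsilon$-stable trees cooled to inverse temperature $\beta$, we prove

$$
\text{free energy of the tree}-\text{Shannon optimum}\ \le\
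\begin{cases}
(1.55+\varepsilon)\,d & \text{for every source in }\mathbb R^d,\\
\varepsilon d+o(1) & \text{if the differential entropy is finite},\\
J_A/(2\beta)+\varepsilon n & \text{if the Fisher information is finite}.
\end{cases}
$$

Here $J_A$ is the Fisher information relative to a Gaussian with diagonal precision matrix $A$, and $n$ counts the diagonal entries of $A$ below $\beta$. The tree must cool all coordinates in the first two bounds, and only those $n$ in the third.

These bounds do not follow by adding estimates for single nodes, because such a sum grows with the depth. Moreover, the data at a deep node may be spread only over the scale of its own temperature, so no node need be in a high-resolution regime. We use an exact identity instead. It implies that stable nodes cannot increase the average Fisher information relative to a Gaussian that undergoes reverse water-filling along the same path.

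Tracking conditional laws along a martingale decomposition is an idea from stochastic localization [13]. There the observations are Gaussian by design, whereas here they come from arbitrary local solutions. We also use the Gaussian logarithmic Sobolev inequality [14], a Gaussian-reference form of the Shannon lower bound in the spirit of [15], and Lipschitz truncation [16], [17].

Section II defines annealing trees, and Section III proves the identity. Section IV gives the multi-resolution theorem, and Section V removes the smoothness assumption. Section VI constructs shallow binary trees. Section VII examines the constants and the hypotheses, and Section VIII concludes.

## II. Deterministic Annealing on a Tree

### A. The Optimization Problem

Let $X\in\mathbb R^d$ satisfy $\mathbb E|X|^2<\infty$, with mean $m$ and covariance $\Sigma$. Its coordinates are taken in a fixed orthonormal basis, for example a wavelet basis. Logarithms are natural. We write $h$ for differential entropy and $R(D)$ for the rate–distortion function under squared error.

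We use $\beta=2/T$, where $T=\lambda/(1-\lambda)$ is the temperature in [1]. The optimal free energy is

$$
F^*_\beta=\inf_Z\Big\{I(X;Z)+\frac\beta2\,\mathbb E|X-Z|^2\Big\}=\inf_D\Big\{R(D)+\frac{\beta D}2\Big\}. \tag{1}
$$

No structure is imposed on the reproduction $Z$. A standard variational formula [18], [19] gives $F_\beta^*=\inf_\nu\Phi_\beta(\nu)$, where $\nu$ ranges over probability measures and

$$
\Phi_\beta(\nu)=-\mathbb E\log\int e^{-\beta|X-z|^2/2}\,\nu(dz). \tag{2}
$$

Deterministic annealing decreases $\Phi_\beta$ over finite weighted codebooks $\nu$.

### B. Annealing Trees

Consider a finite rooted tree $\Delta$. Each internal node $w$ has an inverse temperature $\beta_w>0$ and reads a set $S_w$ of coordinates, with coordinate projection $\Pi_w$. Each child $v$ of $w$ has a weight $\rho_v>0$ and a codevector $\mu_v$ in the range of $\Pi_w$. The weights of siblings sum to one, and a node may have a single child.

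A point $x$ at $w$ moves to the child $v$ with probability

$$
\pi(v|x)=\frac{\rho_v\,e^{-\beta_w|\Pi_wx-\mu_v|^2/2}}{\sum_{v'}\rho_{v'}\,e^{-\beta_w|\Pi_wx-\mu_{v'}|^2/2}}, \tag{3}
$$

where the sum is over the children of $w$. Let $Q_w(x)$ be the probability that $x$ visits $w$, and let $\mathbb P(w)=\mathbb EQ_w(X)$. Let $Y$ be the leaf that $X$ reaches.

Conditionally on a visit to $w$, the source has law $P_w$, expectation $\mathbb E_w$, mean $m_w$ and covariance $\Sigma_w$. The average covariance of the children is $C_w=\sum_v\mathbb P(v|w)\Sigma_v$. In sums over non-root nodes $v$, the letter $w$ denotes the parent of $v$.

**Definition 1.** The tree $\Delta$ is an *annealing tree* if every edge satisfies the centroid condition

$$
\mu_v=\Pi_wm_v. \tag{4}
$$

Its distortion and free energy are
$$D=\mathbb E|X-m_Y|^2,\qquad F_\beta(\Delta)=I(X;Y)+\beta D/2.$$

Condition (4) holds at every equilibrium of the online rule of [1] run on the data that reach $w$. We need no condition on the weights. By (1),

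$$
0\le I(X;Y)-R(D)\le F_\beta(\Delta)-F_\beta^*, \tag{5}
$$

so our bounds also control the distance to the rate–distortion curve. With shared randomness, $Y$ can be transmitted at an expected cost of $I(X;Y)$ plus a logarithmic overhead [20].

### C. Bifurcation and Stability

A codevector bifurcates when the largest eigenvalue of its conditional covariance exceeds $1/\beta_w$ [2], [1, Thm. 5]. We need only an averaged, coordinatewise form of this test. Throughout, $0\le\varepsilon\le1/2$.

**Definition 2.** An annealing tree is *$\varepsilon$-stable* if every internal node satisfies

$$
\beta_w(C_w)_{ii}\le1+\varepsilon\qquad\text{for all }i\in S_w. \tag{6}
$$

We also specify how far the tree is cooled. Fix a reference precision $A=\operatorname{diag}(a_1,\dots,a_d)$ with $a_i\ge0$. Call coordinate $i$ *active* if $a_i<\beta$, and let $n$ be the number of active coordinates. For $A=0$, all coordinates are active.

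**Definition 3.** A tree is *$(A,\beta)$-complete* if $\beta_w\le\beta$ for all $w$, and if for each active $i$, every path from the root to a leaf contains a node $w$ with $i\in S_w$ and $\beta_w=\beta$.

Temperatures and coordinate sets may differ between branches. They need not be monotone along a path.

### D. Algorithmic Implementation

The following procedure is a population version of [1, Alg. 6] with routing by (3). The *local free energy* of $w$ is (2) at $\beta_w$, for the source $\Pi_wX$ under $P_w$.

> **Algorithm 1: Multi-resolution annealing with sampled routing**
>
> Choose $\varepsilon>0$, a schedule $\beta_1\le\dots\le\beta_L$, and resolutions $S_1\subseteq\dots\subseteq S_L$. For $\ell=1,\dots,L$, do the following at each current leaf $w$.
>
> 1. Set $\beta_w=\beta_\ell$ and $S_w=S_\ell$. Start with the single codevector $\Pi_wm_w$.
> 2. While (6) fails for some $i$, split every codevector into $\mu\pm t_we_i$ and halve the weights. Then move to any finite codebook that satisfies (4) and has no larger local free energy.
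> 3. Attach the codevectors as children of $w$.

**Lemma 1.** *At each node, the codebook required in Step 2 exists, and there is a step size $t_w>0$ for which Step 2 terminates, whichever codebooks are chosen.*

*Proof.* See Appendix A. ∎

## III. A Conservation Law for Annealing Trees

We attach a diagonal matrix $A_w$ to each node, starting with $A$ at the root. For each child $v$ of $w$, put

$$
B_w=\Pi_w(\beta_wI-A_w)_+,\qquad A_v=A_w+B_w,\qquad K_w=\beta_w\Pi_w-B_w=\Pi_w\min(A_w,\beta_wI).
$$

Operations on diagonal matrices are entrywise. Thus a node raises the precision of each coordinate it reads to at least $\beta_w$, as reverse water-filling does for a Gaussian. In a complete tree, the matrices $B_w$ sum to $(\beta I-A)_+$ along every path, and

$$A_Y=A':=\max(A,\beta I).$$

Define the *defect* of the tree, relative to $(A,\beta)$, by

$$
\delta=\frac1\beta\sum_w\mathbb P(w)\operatorname{tr}\big[B_w(\beta_wC_w-I)\big]. \tag{7}
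$$

Each $B_w$ is diagonal, nonnegative and supported on $S_w$. Hence, at any depth,

$$
\delta\le\varepsilon n\qquad\text{for every }\varepsilon\text{-stable, }(A,\beta)\text{-complete tree}. \tag{8}
$$

We state the main theorems in terms of $\delta$. For each edge, define the residual

$$
r_v(x)=\beta_w(\mu_v-\Pi_wm_w)-B_w(x-m_w), \tag{9}
$$

and put

$$
V(x)=\sum_vQ_v(x)|r_v(x)|^2,\qquad \mathcal E=\mathbb EV(X),\qquad \Psi_w=\operatorname{tr}(A_w^2\Sigma_w)-2\operatorname{tr}A_w,
$$

$$
\mathcal N=\sum_v\mathbb P(v)\,(m_v-m_w)^{\mathsf T}(A_w^2-K_w^2)(m_v-m_w)\ \ge0 .
$$

**Lemma 2.** *Every annealing tree satisfies*

$$
\mathcal E+\mathcal N+\mathbb E\Psi_Y=\Psi_{\rm root}+2\beta\delta. \tag{10}
$$

*Proof.* Fix an internal node $w$, and drop its subscript from $B,K,C$. The covariance of the means of its children is $G=\Sigma_w-C$. By (4),
$$r_v(x)=K(m_v-m_w)-B(x-m_v).$$
Since $\mathbb E_v(X-m_v)=0$, the average of $|r_v(X)|^2$ at $w$ is $\operatorname{tr}(K^2G)+\operatorname{tr}(B^2C)$.

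Add to this the term $\operatorname{tr}((A_w^2-K^2)G)$ and the increment $\sum_v\mathbb P(v|w)\Psi_v-\Psi_w$. The total is

$$
\operatorname{tr}\big[\big(B^2+(A_w+B)^2-A_w^2\big)C\big]-2\operatorname{tr}B
=2\operatorname{tr}\big[B(A_w+B)C\big]-2\operatorname{tr}B .
$$

By construction $B(A_w+B)=\beta_wB$, so this equals $2\operatorname{tr}[B(\beta_wC-I)]$. Multiply by $\mathbb P(w)$ and sum over $w$. The increments of $\Psi$ telescope. ∎

For a $(0,\beta)$-complete tree, (10) gives

$$
\mathcal E+\beta^2D\le2\beta(d+\delta). \tag{11}
$$

The residuals control how sensitive the leaf is to the input.

**Lemma 3.** *For every $x$, we have $\sum_yQ_y(x)|\nabla\log Q_y(x)|^2\le V(x)$, where $y$ ranges over the leaves.*

*Proof.* By (3) and (9),
$$\nabla\log\pi(v|x)=r_v(x)-\sum_{v'}\pi(v'|x)r_{v'}(x).$$
For fixed $x$, these vectors are martingale differences along the random path, and their sum is $\nabla\log Q_Y(x)$. Their second moments therefore add. Each conditional variance is at most the conditional second moment of $r_v(x)$. ∎

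## IV. Near-Optimality in Multiple Resolutions

### A. The Main Bound

When $h(X)$ is finite, put

$$
L_{A,\beta}=h(X)+\tfrac12\log\det\frac{A'}{2\pi}-\tfrac12\operatorname{tr}\big[(A-\beta I)_+\Sigma\big].
$$

For $A=0$, this is the Lagrangian form of the Shannon lower bound.

**Lemma 4.** *Let $h(X)$ and $I(X;Z)$ be finite, and let $m_Z=\mathbb E[X|Z]$. Then*

$$
\begin{aligned}
I(X;Z)+\frac\beta2\mathbb E|X-m_Z|^2=L_{A,\beta}&+\mathbb E\,\mathrm{KL}\big(P_{X|Z}\,\|\,N(m_Z,A'^{-1})\big)\\
&+\tfrac12\operatorname{tr}\big[(A-\beta I)_+\operatorname{Cov}(m_Z)\big].
\end{aligned}\tag{12}
$$

*In particular, $F_\beta^*\ge L_{A,\beta}$.*

*Proof.* Put $C=\Sigma-\operatorname{Cov}(m_Z)$. The expected divergence equals
$$I(X;Z)-h(X)-\tfrac12\log\det(A'/2\pi)+\tfrac12\operatorname{tr}(A'C).$$
Substituting $A'=\beta I+(A-\beta I)_+$ gives (12). The last two terms of (12) are nonnegative, and $m_Z$ is the best reproduction based on $Z$. ∎

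We say that $X$ has finite Fisher information if it has a density $p$ with $\sqrt p\in H^1(\mathbb R^d)$. In that case $h(X)$ is finite, and we define

$$
J_A(X)=\mathbb E\,|\nabla\log p(X)+A(X-m)|^2 .
$$

This is the usual Fisher information when $A=0$. It vanishes when $X\sim N(m,A^{-1})$.

**Theorem 5.** *Let $X$ have finite variance and finite Fisher information. Every $(A,\beta)$-complete annealing tree satisfies*

$$
F_\beta(\Delta)-F_\beta^*\ \le\ F_\beta(\Delta)-L_{A,\beta}\ \le\ \frac{J_A(X)}{2\beta}+\delta. \tag{13}
$$

*If the tree is $\varepsilon$-stable, the right side is at most $J_A(X)/(2\beta)+\varepsilon n$.*

*Proof.* See Appendix B. ∎

The theorem applies to every truncation of a tree, so one tree serves all its levels at once.

**Corollary 5.1.** *Let $X$ be as in Theorem 5. Run Algorithm 1 with $S_\ell\supseteq\{i:a_i<\beta_\ell\}$. Let $Y_\ell$ be the node reached at depth $\ell$, and let $D_\ell=\mathbb E|X-m_{Y_\ell}|^2$. Then, for all $\ell$,*

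$$
I(X;Y_\ell)\le R(D_\ell)+\frac{J_A(X)}{2\beta_\ell}+\varepsilon\,\#\{i:a_i<\beta_\ell\}.
$$

*Proof.* The first $\ell$ levels form an $\varepsilon$-stable, $(A,\beta_\ell)$-complete tree. Apply (5) and (13). ∎

### B. Infinite-Dimensional Signals

The dimension does not appear in (13). We can therefore treat random signals, the setting of [1, Sec. V-B].

**Corollary 5.2.** *Let $X$ take values in a separable Hilbert space with a fixed orthonormal basis, and let $\mathbb E|X|^2<\infty$. Suppose that $a_i\ge0$, that $a_i\to\infty$, and that*
$$J=\sup_dJ_A(X_1,\dots,X_d)<\infty.$$
*Every $\varepsilon$-stable, $(A,\beta)$-complete annealing tree that reads finitely many coordinates satisfies $F_\beta(\Delta)-F_\beta^*\le J/(2\beta)+\varepsilon n$.*

*Proof.* For large $d$, apply Theorem 5 to $(X_1,\dots,X_d)$. The rate of the tree is the same as for $X$, and the distortion converges to that for $X$. Projecting the reproduction shows that the optimum (1) for the truncated source is at most the optimum for $X$. ∎

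For example, let $X$ have density proportional to $\exp(-\int_0^1U(x(t))\,dt)$ with respect to the Brownian bridge. Assume that $U\in C^1$ is bounded below and that $U'$ grows at most polynomially. Double-well potentials are allowed. Use the sine basis, with $a_i=\pi^2i^2$.

Let $p_d$ be the density of the first $d$ coefficients. Differentiating under the Gaussian integral gives
$$\partial_i\log p_d(X_1,\dots,X_d)+a_iX_i=-\mathbb E\big[\langle U'(X),e_i\rangle\,\big|\,X_1,\dots,X_d\big].$$
After centering, Jensen's and Bessel's inequalities give $J\le\mathbb E\int_0^1U'(X(t))^2dt<\infty$. Fewer than $\sqrt\beta/\pi$ coefficients are active. Thus every $\varepsilon$-stable complete tree is within $O(\beta^{-1}+\varepsilon\sqrt\beta)$ nats of the best encoder that sees the whole signal.

## V. Sources Without Smoothness

In this section $A=0$.

### A. Arbitrary Sources

A leaf tells little to an observer who already has an accurate estimate of $X$.

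**Lemma 6.** *Consider an annealing tree with all $\beta_w\le\beta$. Let $Z$ be conditionally independent of $Y$ given $X$, and let $D_Z=\mathbb E|X-\mathbb E[X|Z]|^2$. Then*

$$
I(X;Y|Z)\le\sqrt{\mathcal ED_Z}+\beta D_Z .
$$

*Proof.* See Appendix C. ∎

**Theorem 7.** *For every finite-variance source in $\mathbb R^d$, every $(0,\beta)$-complete annealing tree satisfies*

$$
F_\beta(\Delta)-F_\beta^*\le\big(1+\tfrac12\log3\big)d+\delta .
$$

*If the tree is $\varepsilon$-stable, this is at most $(1.55+\varepsilon)d$.*

*Proof.* Generate any reproduction $Z$ independently of $Y$ given $X$. By Lemma 6 and the arithmetic–geometric mean inequality,

$$
I(X;Y)\le I(X;Z)+I(X;Y|Z)\le I(X;Z)+\frac{\mathcal E}{2\beta}+\frac{3\beta}2D_Z .
$$

Add $\beta D/2$, use (11), and minimize over $Z$. This gives $F_\beta(\Delta)\le F^*_{3\beta}+d+\delta$.

For any $\nu$, Gaussian convolution in (2) gives
$$\Phi_{3\beta}\big(\nu*N(0,\tfrac2{3\beta}I)\big)=\Phi_\beta(\nu)+\tfrac d2\log3.$$
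Hence $F^*_{3\beta}\le F_\beta^*+\frac d2\log3$. ∎

Theorem 7 applies in particular to the empirical distribution of any dataset.

### B. Sources of Finite Entropy

For finite-variance sources, the Shannon lower bound is asymptotically tight whenever $h(X)$ is finite [21]. The same assumption suffices for all stable trees to approach it, up to their tolerance.

**Theorem 8.** *Let $X$ have a density, finite variance and finite differential entropy. There is a function $\eta$, depending only on the law of $X$, such that $\eta(\beta)\to0$ as $\beta\to\infty$ and every $(0,\beta)$-complete annealing tree with $\delta\le d$ satisfies*

$$
F_\beta(\Delta)-F_\beta^*\ \le\ F_\beta(\Delta)-L_{0,\beta}\ \le\ \delta+\eta(\beta).
$$

*If the tree is $\varepsilon$-stable, this is at most $\varepsilon d+\eta(\beta)$.*

*Proof.* See Appendix D. ∎

This gives a population counterpart of the density consistency statements in [1], for a Gaussian mixture estimate and with no appeal to global optimality.

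**Corollary 8.1.** *Under the assumptions of Theorem 8, the mixture $\hat P=\sum_y\mathbb P(y)N(m_y,\beta^{-1}I)$ satisfies $\mathrm{KL}(P_X\|\hat P)\le\delta+\eta(\beta)$.*

*Proof.* Use (12) with $Z=Y$ and the joint convexity of relative entropy. ∎

## VI. Binary Trees and Search Complexity

The purpose of a tree is fast search. Since depth costs nothing in the preceding bounds, we can use nodes that each do very little.

**Theorem 9.** *Let $X$ have finite fourth moments, let $0<\varepsilon\le1/2$, and put*
$$M=\max\{1,\ \beta^2\max_i\mathbb E(X_i-m_i)^4\}.$$
*For every diagonal $A\succeq0$, there is an $(A,\beta)$-complete annealing tree with $\delta\le2\varepsilon n$ in which each internal node reads one coordinate and has at most two children. Its depth is at most*

$$
C\,n\,\varepsilon^{-2}\log^2(2M/\varepsilon),
$$

*where $C$ is an absolute constant.*

*Proof.* See Appendix E. ∎

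Fix a source with finite entropy and finite fourth moments, and take $A=0$ and $\varepsilon=1/\log\beta$. By Theorems 8 and 9, the excess free energy tends to zero, while routing a point takes $O(\log^4\beta)$ evaluations of a scalar logistic function. By (11), the distortion is $O(1/\beta)$. By the Shannon lower bound, a full search at that distortion must examine $\Omega(\beta^{d/2})$ codevectors. The saving is in routing time, since the tree itself remains large.

## VII. Examples and Discussion

### A. Sharpness of the Constants

The factor $1/2$ in (13) cannot be lowered. Take $d=1$ and $\beta=A=1$. Let $X=sW+b\xi$, where $0<s<1$, $W$ is standard normal, and $\xi$ is an independent Bernoulli$(t)$ variable. Choose $b$ so that $\operatorname{Var}X=1$.

A root with one child is then $0$-stable and complete, with $\delta=0$ and free energy $1/2$. The reproduction $b\xi$ gives $F_1^*\le H(\xi)+s^2/2$. Also $J_A(X)=J_0(X)-1\le s^{-2}-1$. Therefore

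$$
\liminf_{t\to0}\ \frac{F_1(\Delta)-F_1^*}{J_A(X)/2}\ge s^2,
$$

and $s$ can be arbitrarily close to $1$.

With $s=0$ and $d$ independent coordinates, the excess tends to $d/2$. The best constant per dimension in Theorem 7 thus lies between $1/2$ and $1.55$.

### B. Hard Routing

Consider a scalar source with finite variance and entropy. The least value of $H(Y)+\beta D/2$ over deterministic quantizers is $L_{0,\beta}+\frac12\log(\pi e/6)+o(1)$ [22]. So the conclusion of Theorem 8 fails for trees that route deterministically throughout.

A fixed finite hard partition at the top of the tree is harmless, provided that each cell carries a tree as in Theorem 8. Both $F_\beta$ and $L_{0,\beta}$ then equal the entropy of the cell index plus their average over the cells. The theorem applies in each cell.

### C. Non-Orthogonal Features

The common orthonormal basis also matters. For this example only, allow continuous Gaussian codebooks. Let $X\sim N(0,I_2)$. Use three levels at the same $\beta$, reading first $e_1$, then $u=(e_1+e_2)/\sqrt2$, and then the whole plane. Let each node perform reverse water-filling, which is globally optimal for that node.

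After two levels, the conditional precision is $\beta(e_1e_1^{\mathsf T}+uu^{\mathsf T})+O(1)$. The third level raises its smaller eigenvalue to $\beta$. The larger one remains $c\beta+O(1)$, with $c=1+1/\sqrt2$. By (12), the excess tends to $\frac12(\log c+c^{-1}-1)>0$.

### D. Inexact Training

In the proofs of Theorems 5, 7 and 8, condition (4) enters only through Lemma 2. Suppose instead that $\mu_v=\Pi_wm_v+z_v$. Then $r_v$ gains the term $\beta_wz_v$, and $\mathbb E_v|r_v|^2$ increases by
$$2\beta_wz_v\cdot K_w(m_v-m_w)+\beta_w^2|z_v|^2.$$
The three theorems therefore remain valid with $\delta$ replaced throughout by

$$
\delta+\beta\sum_v\mathbb P(v)\big(|z_v|\,|m_v-m_w|+\tfrac12|z_v|^2\big).
$$

We do not bound the number of samples that the online rule needs to make these errors small.

## VIII. Conclusion

Under squared error, orthonormal features and sampled routing, local tests certify an entire annealing tree. The centroid condition and the bifurcation test bound its distance to the Shannon optimum, whatever its depth. For finite-variance sources of finite entropy, this distance vanishes with the temperature and the tolerance. Extensions to other Bregman divergences, and finite-sample rates for online training, remain open.

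## Appendix A. Proof of Lemma 1 (Termination of Splitting)

We work at one node. Write $X$ for its projected source, rescale so that $\beta_w=1$, and write $\Phi$ for the local free energy.

*Existence.* Take a minimizing sequence for $\Phi$ among codebooks with at most $k$ atoms. Along a subsequence, the weights converge and each atom either converges or escapes to infinity. The integrand in (2) is nonnegative. By Fatou's lemma, the limiting sub-probability measure has value at most the infimum. It is therefore nonzero, and normalizing it does not increase its value. So a minimizer exists.

Discard its atoms of zero weight. Since $\nabla_{\mu_v}\Phi=-\mathbb E[\pi(v|X)(X-\mu_v)]$, the minimizer satisfies (4). Taking $k$ to be the current codebook size gives an admissible choice in Step 2.

*Gain from a split.* Let $v$ be the sampled child, and put $U=X_i-\mu_{v,i}$. Splitting with step $t$ multiplies the integral in (2) by $e^{-t^2/2}\,\mathbb E[\cosh(tU)\mid X]$. By Jensen's inequality, $\Phi$ decreases by at least $\mathbb E\log\cosh(tU)-t^2/2$.

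Suppose that, for some $R>0$,

$$
\mathbb E[U^2;\,|U|\le R]\ge1+\varepsilon/2 . \tag{14}
$$

Choose $t^2=3\varepsilon/(4R^2)$. Since $\log\cosh z\ge\max\{0,\,z^2/2-z^4/12\}$, the decrease is at least

$$
\frac{t^2}2\Big[\Big(1+\frac\varepsilon2\Big)\Big(1-\frac\varepsilon8\Big)-1\Big]\ge\frac{\varepsilon^2}{9R^2}. \tag{15}
$$

*Termination.* Under (4), $U^2\le2X_i^2+2\mathbb E[X_i^2|v]$. The variables $U^2$ are thus uniformly integrable over all codebooks satisfying (4) and all $i$. Choose one $R$ such that $\mathbb E[U^2;|U|>R]\le\varepsilon/2$ for all of them.

A failure of (6) means $\mathbb EU^2>1+\varepsilon$, which implies (14). Every pass through Step 2 then lowers $\Phi$ by the fixed amount (15). Since $\Phi\ge0$, there are finitely many passes. ∎

## Appendix B. Proof of Theorem 5 (The Multi-Resolution Bound)

The density of $P_y$ is $p_y=pQ_y/\mathbb P(y)$. It has finite Fisher information, because $\nabla\log Q_y$ is bounded. Since $\sum_y\nabla Q_y=0$, Lemma 3 gives

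$$
\mathbb E|\nabla\log p_Y(X)|^2=J_0(X)+\mathbb E|\nabla\log Q_Y(X)|^2\le J_0(X)+\mathcal E .
$$

Integration by parts gives $\mathbb E_y[\nabla\log p_y(X)\cdot A'(X-m_y)]=-\operatorname{tr}A'$. It is justified because $(1+|x|)|\nabla p_y|$ is integrable, by Cauchy–Schwarz. In the same way, $J_A(X)=J_0(X)+\Psi_{\rm root}$. Hence Lemma 2 yields the contraction

$$
\begin{aligned}
\mathbb E\,|\nabla\log p_Y(X)+A'(X-m_Y)|^2&\le J_0(X)+\mathcal E+\mathbb E\Psi_Y\\
&=J_A(X)+2\beta\delta-\mathcal N .
\end{aligned}\tag{16}
$$

The logarithmic Sobolev inequality [14] states that a Gaussian $\gamma$ with precision at least $\beta I$ satisfies

$$
\mathrm{KL}(P\|\gamma)\le\frac1{2\beta}\int\Big|\nabla\log\frac{dP}{d\gamma}\Big|^2dP . \tag{17}
$$

So, for $Z=Y$, the divergence term in (12) is at most $(J_A(X)-\mathcal N)/(2\beta)+\delta$.

It remains to bound the last term of (12). Since $A_w\succeq A$ and $0\preceq K_w\preceq\min(A_w,\beta I)$, the diagonal matrices satisfy

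$$
A_w^2-K_w^2\succeq(A^2-\beta^2I)_+\succeq2\beta(A-\beta I)_+ .
$$

The means along the path form a martingale, so the covariances of their increments sum to $\operatorname{Cov}(m_Y)$. Thus
$$\mathcal N\ge2\beta\operatorname{tr}\big[(A-\beta I)_+\operatorname{Cov}(m_Y)\big].$$
The last term of (12) is therefore at most $\mathcal N/(4\beta)$. Adding the two bounds and using $\mathcal N\ge0$ proves (13). The final assertion follows from (8). ∎

## Appendix C. Proof of Lemma 6 (Information Beyond a Side Observation)

Let $M_w$ be the conditional mean of $X$ given $Z$ and a visit to $w$. Condition on $Z$ and on a visit to an internal node $w$. Write $\mathbb E'$ for the resulting expectation and $v$ for the next node.

By (3),
$$\log\pi(v|x)=c_v+\beta_w\mu_v\cdot x-\Lambda(x),$$
where $\Lambda$ is Lipschitz and does not depend on $v$. For each fixed child, Jensen's inequality bounds the logarithm of its marginal probability below by $c_v+\beta_w\mu_v\cdot M_w-\mathbb E'\Lambda(X)$. The conditional mutual information between $X$ and $v$ is therefore at most

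$$
\mathbb E'[\beta_w\mu_v\cdot(X-M_w)]=\mathbb E'\big[\beta_w(\mu_v-\Pi_wm_w)\cdot(M_v-M_w)\big].
$$

Here we conditioned on $v$ and used $\mathbb E'(M_v-M_w)=0$. By (9) and the same two facts, the right side equals

$$
\mathbb E'[r_v(X)\cdot(M_v-M_w)]+\mathbb E'\big[(M_v-M_w)^{\mathsf T}B_w(M_v-M_w)\big].
$$

Now average over $Z$ and sum over the nodes, weighted by their probabilities. By the chain rule, the informations sum to $I(X;Y|Z)$. The increments $M_v-M_w$ along the path are martingale differences, with total second moment $\mathbb E|M_Y-M_{\rm root}|^2\le D_Z$.

By Cauchy–Schwarz, the first terms sum to at most $\sqrt{\mathcal ED_Z}$. Since $B_w\preceq\beta I$, the second terms sum to at most $\beta D_Z$. ∎

## Appendix D. Proof of Theorem 8 (Sources of Finite Entropy)

Denote the original source by $X^\circ$, and put $X=\sqrt\beta X^\circ$, with density $p$. Rescale the tree accordingly. The free energy, the bound $L=L_{0,\beta}$ and the defect are unchanged, and the final inverse temperature becomes $1$. The matrices $B_w$ now sum to $I$ along every path. By (11),

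$$
\mathcal E+D\le2d+2\delta\le4d. \tag{18}
$$

**Step 1: smoothing.** Fix $\tau>0$. Let $Z=X+\tau W$, where $W$ is a standard Gaussian vector independent of $(X,Y)$. Let $J(Z|Y)$ be the average Fisher information of $Z$ given the leaf. We have

$$
F_1(\Delta)-L=-h(X|Y)+\tfrac d2\log2\pi+\tfrac D2,
$$

$$
h(Z|Y)-h(X|Y)=I(X;Y|Z)+h(Z)-h(X).
$$

Apply (17) to the law of $Z$ given $Y$, with $\gamma=N(m_Y,I)$, and integrate by parts. This gives
$$-h(Z|Y)+\tfrac d2\log2\pi\le\tfrac12J(Z|Y)-d.$$
Lemma 6, with $D_Z\le d\tau^2$ and $\mathcal E\le4d$, gives $I(X;Y|Z)\le2d\tau+d\tau^2$. Combining these facts with (18),

$$
F_1(\Delta)-L-\delta\le\tfrac12\big(J(Z|Y)-\mathcal E\big)+2d\tau+d\tau^2+h(Z)-h(X). \tag{19}
$$

The entropy difference equals $h(X^\circ+\tau\beta^{-1/2}W)-h(X^\circ)$. It does not depend on the tree, and it tends to zero for every source with finite variance and entropy [21]. Also $J(Z|Y)\le d/\tau^2$, so the supremum of the left side of (19) over trees is finite for each $\beta$.

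Since $\tau$ is arbitrary, it suffices to prove that, for fixed $\tau$,

$$
\limsup_{\beta\to\infty}\ \sup_\Delta\ \big(J(Z|Y)-\mathcal E\big)\le0, \tag{20}
$$

where the supremum is over the trees in the theorem.

**Step 2: a two-point inequality.** Let $u(x)=(\sqrt{Q_y(x)})_y$, a unit vector indexed by the leaves. We claim that

$$
|u(x)-u(x')|^2\le2|x-x'|^2\big(V(x)+V(x')+1\big). \tag{21}
$$

Put $z=x'-x$. Since $|u(x)-u(x')|^2\le2$, we may assume $|z|\le1$.

At a node $w$, write $\pi,\pi'$ for the routing laws of $x,x'$, and let $\mathcal D_w=\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)$. Up to a term independent of $v$, the log-ratio $\log(\pi'_v/\pi_v)$ equals $\xi_v=z\cdot r_v(x)$. Hence $\mathcal D_w=\sum_v(\pi'_v-\pi_v)\xi_v$. Cauchy–Schwarz and the inequality
$$\frac{(a-b)^2}{a+b}\le\frac12(a-b)\log\frac ab$$
give $\mathcal D_w\le\frac12\sum_v(\pi_v+\pi_v')\xi_v^2$. Since also $\xi_v=z\cdot r_v(x')+z^{\mathsf T}B_wz$,

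$$
\mathcal D_w\le|z|^2\sum_v\big(\pi_v|r_v(x)|^2+\pi_v'|r_v(x')|^2\big)+(z^{\mathsf T}B_wz)^2. \tag{22}
$$

Let a fair coin $\theta$ select $x$ or $x'$ as the input, and let $Y'$ be the resulting leaf. Node $w$ is visited with probability $(Q_w(x)+Q_w(x'))/2$. There, the input $x$ has posterior probability $t=Q_w(x)/(Q_w(x)+Q_w(x'))$. By convexity of relative entropy, the next step carries at most $t(1-t)\mathcal D_w$ nats about $\theta$. The chain rule and (22) give

$$
I(\theta;Y')\le\frac12\sum_w\min\{Q_w(x),Q_w(x')\}\,\mathcal D_w\le\frac{|z|^2}2\big(V(x)+V(x')+|z|^2\big).
$$

For the last term we used $\sum(z^{\mathsf T}B_wz)^2\le|z|^4$ along every path.

Finally, $\mathrm{KL}(a\|b)\ge\sum_y(\sqrt{a_y}-\sqrt{b_y})^2$ for probability vectors. Apply this to each of the two leaf laws against their average. The triangle inequality then gives $I(\theta;Y')\ge\frac14|u(x)-u(x')|^2$, which proves (21).

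**Step 3: Lipschitz truncation.** Fix an integer $k>4d$. We have $\sum_{j\ge1}2^j\mathbf 1\{V>2^j\}\le2V$ and $\mathbb EV(X)\le4d$. So there is $H\in\{2,4,\dots,2^k\}$ with

$$
H\,\mathbb P(V(X)>H)\le8d/k .
$$

Let $G=\{V\le H\}$. Then $\mathbb P(X\notin G)\le4d/k<1$. By (21), $u$ is $\sqrt{5H}$-Lipschitz on $G$.

Kirszbraun's theorem [23, 2.10.43] extends a Lipschitz map from a subset of one Euclidean space into another, with the same constant. Extend $u|_G$ and project onto the unit ball to obtain $\tilde u$. Measuring gradients in the Hilbert–Schmidt norm, we have $4|\nabla\tilde u|^2\le20dH$ almost everywhere. Almost everywhere on $G$, we have $\nabla\tilde u=\nabla u$, so $4|\nabla\tilde u|^2\le V$ there by Lemma 3. Therefore

$$
4\int p\,|\nabla\tilde u|^2\le\mathcal E+160d^2/k .
$$

Choose $g^\circ\in C_c^\infty$ whose square is a probability density within $2^{-k}/k$ of the density of $X^\circ$ in $L^1$. This choice depends on neither $\beta$ nor the tree. Put
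$$g(x)=\beta^{-d/4}g^\circ(x/\sqrt\beta),\qquad f=g\tilde u.$$
Replacing $p$ by $g^2$ in the preceding integral costs at most $20d/k$. Since $|\tilde u|\le1$,

$$
2\|\nabla f\|_2\le2\beta^{-1/2}\|\nabla g^\circ\|_2+\big(\mathcal E+180d^2/k\big)^{1/2}. \tag{23}
$$

The functions $q_y=pQ_y$ and $\tilde q_y=f_y^2$ satisfy

$$
\sum_y\|q_y-\tilde q_y\|_1\le2\,\mathbb P(X\notin G)+\|p-g^2\|_1\le9d/k. \tag{24}
$$

**Step 4: comparison of Fisher informations.** Let $\varphi$ be the density of $\tau W$. For a family $q$ of nonnegative integrable functions, define

$$
\mathcal J(q)=\sum_y\int\frac{|\nabla(q_y*\varphi)|^2}{q_y*\varphi},
$$

omitting components that vanish identically. Then $\mathcal J(q)=J(Z|Y)$. By Cauchy–Schwarz,
$$|\nabla(f_y^2*\varphi)|^2\le4(f_y^2*\varphi)(|\nabla f_y|^2*\varphi),$$
so $\mathcal J(\tilde q)\le4\|\nabla f\|_2^2$.

Let $s_y=\nabla\log(q_y*\varphi)$. Since $s_Y(Z)=-\mathbb E[W|Z,Y]/\tau$, we have $\mathbb E|s_Y(Z)|^4\le3d^2/\tau^4$. Fix $R>0$ and put $b_y=s_y\mathbf 1\{|s_y|\le R\}$. Define the linear functional

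$$
\begin{aligned}
\mathcal L(q')&=\sum_y\int\big[2b_y\cdot\nabla(q'_y*\varphi)-|b_y|^2(q'_y*\varphi)\big]\\
&=\sum_y\int q_y'(x)\,\mathbb E\Big[-\frac2\tau\,b_y(x+\tau W)\cdot W-|b_y(x+\tau W)|^2\Big]dx .
\end{aligned}
$$

Completing the square gives $\mathcal L(\tilde q)\le\mathcal J(\tilde q)$. The fourth-moment bound gives $\mathcal L(q)\ge\mathcal J(q)-3d^2/(\tau^4R^2)$. The expectation in the second line has absolute value at most $2R\sqrt d/\tau+R^2$. With (24), we conclude that

$$
J(Z|Y)\le4\|\nabla f\|_2^2+\frac{3d^2}{\tau^4R^2}+\Big(\frac{2R\sqrt d}\tau+R^2\Big)\frac{9d}k .
$$

Insert (23) and use $\mathcal E\le4d$. The left side of (20) is then at most

$$
\frac{180d^2}k+\frac{3d^2}{\tau^4R^2}+\Big(\frac{2R\sqrt d}\tau+R^2\Big)\frac{9d}k .
$$

Letting $k\to\infty$ and then $R\to\infty$ proves (20). ∎

## Appendix E. Proof of Theorem 9 (Shallow Binary Trees)

We first show that two codevectors make definite progress just below the first critical temperature, even for heavy tails.

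**Lemma 10.** *Let $0<\varepsilon\le1/2$. Let $U$ be a scalar source with $\mathbb EU=0$, $\mathbb EU^2=1+\varepsilon$ and $\mathbb EU^4\le\kappa$. Some two-point codebook $\nu$ satisfies*

$$
\Phi_1(\nu)\le\frac{1+\varepsilon}2-\gamma,\qquad\gamma=\frac{c\,\varepsilon^2}{\log(2\kappa/\varepsilon)},
$$

*where $c>0$ is an absolute constant.*

*Proof.* The single codevector $0$ has value $(1+\varepsilon)/2$. Put

$$
s=\Big\lceil\log_2\sqrt{4\kappa/\varepsilon}\Big\rceil,\qquad\theta=\frac{\varepsilon}{32s},\qquad R^2=4\log\frac{16}\theta .
$$

If (14) holds, a symmetric split gains $\varepsilon^2/(9R^2)$, by (15).

Otherwise $\mathbb E[U^2;|U|>R]>\varepsilon/2$. Since $R\ge1$, the fourth-moment bound gives $\mathbb E[U^2;|U|>2^sR]\le\varepsilon/4$. Hence one of the $2s$ intervals $\pm(a,2a]$, with $a=2^jR$ and $0\le j<s$, contributes at least $\varepsilon/(8s)$ to $\mathbb EU^2$. Replacing $U$ by $-U$ if necessary, assume that it is $(a,2a]$. Its probability $q$ satisfies $qa^2\ge\theta$.

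Use the codevectors $0$ and $a$ with weights $1-t$ and $t$, where $t=\theta/16$. Since $\log(1/t)\le a^2/4$, the gain is

$$
\mathbb E\log\big(1-t+te^{aU-a^2/2}\big)\ge\log(1-t)+q\Big(\frac{a^2}2-\log\frac1t\Big)\ge-2t+\frac{qa^2}4\ge\frac\theta8 .
$$

Both $s$ and $R^2$ are at most an absolute constant times $\log(2\kappa/\varepsilon)$. This gives the claimed gain in both cases. ∎

*Construction.* Put $H=4M^2/\varepsilon^2$. Let $\gamma$ be given by Lemma 10 with $\kappa=16H$, and let
$$N=\big\lceil\gamma^{-1}\log(2\sqrt M/\varepsilon)\big\rceil.$$

Treat the active coordinates one after another. For coordinate $i$, grow a subtree below each current leaf. At a node $w$, write
$$\sigma_w^2=(\Sigma_w)_{ii},\qquad k_w=\beta^2\,\mathbb E_w(X_i-m_i)^4,$$
where $m_i$ is the unconditional mean. Stop at $w$ in any of three cases:

- (a) $\beta\sigma_w^2\le1+\varepsilon$;
- (b) $k_w>H$;
- (c) the path has made $N$ binary steps for this coordinate.

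A stopped node is given $S_w=\{i\}$, $\beta_w=\beta$, and one child with codevector $\Pi_wm_w$. This makes the final tree complete.

At any other node, take $S_w=\{i\}$ and $\beta_w=(1+\varepsilon)/\sigma_w^2<\beta$. Choose a minimizer of the local free energy among codebooks with at most two atoms. By Appendix A, it exists and satisfies (4).

Under $P_w$, the variable $U=\sqrt{\beta_w}(X_i-m_{w,i})$ has variance $1+\varepsilon$ and fourth moment at most $16k_w\le16H$. So Lemma 10 applies. The local free energy equals $\frac12\beta_w(C_w)_{ii}$ plus the nonnegative term $\mathbb E_w\mathrm{KL}(\pi(\cdot|X)\|\rho)$. Hence

$$
\beta_w(C_w)_{ii}\le1+\varepsilon-2\gamma,\qquad\text{and so}\qquad(C_w)_{ii}\le(1-\gamma)\sigma_w^2. \tag{25}
$$

*The defect.* The binary nodes and the nodes stopped by (a) satisfy (6). Along every path, the entries $(B_w)_{ii}$ sum to at most $\beta$. Coordinate $i$ therefore contributes to (7) at most

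$$
\varepsilon+\sum_{w\text{ stopped by (b) or (c)}}\mathbb P(w)\,\beta\sigma_w^2 .
$$

Every path meets exactly one stopped node for coordinate $i$, so $\sum\mathbb P(w)k_w\le M$ over these nodes. In case (b), $\beta\sigma_w^2\le\sqrt{k_w}\le k_w/\sqrt H$. Such nodes contribute at most $M/\sqrt H=\varepsilon/2$.

When the treatment of coordinate $i$ begins, the average conditional variance is at most $\Sigma_{ii}\le\sqrt M/\beta$. By (25), the nodes in case (c) contribute at most $(1-\gamma)^N\sqrt M\le\varepsilon/2$.

Thus $\delta\le2\varepsilon n$. The depth is at most $n(N+1)$, which is at most $Cn\varepsilon^{-2}\log^2(2M/\varepsilon)$. ∎
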